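# Bounded and divergent iterates in a robust sequential quadratic programming method

Claude

*Autonomous unpublished manuscript*

The robust SQP method of Burke and Han gives priority to reducing the constraint violation. We ask when this keeps its iterates bounded for every objective function, and call the two radii $\sigma<\beta$ of the method safe when it does. We consider convex inequality constraints with a nonempty bounded feasible set, Armijo steps, and fixed Euclidean radii.

For one polynomial constraint, the answer is governed by the upper limit $\kappa$ of the curvature of its level surfaces at infinity. All radii are safe if and only if $\kappa=0$, and some radii are safe if and only if $\kappa<\infty$. We prove that $\kappa=0$ in two variables and in degree at most six, and we exhibit convex polynomials in three variables with $0<\kappa<\infty$ and with $\kappa=\infty$. For any number of constraints whose violation is $b$-Lipschitz and grows at the linear rate $a$, the radii are safe if $\sigma^2/\beta^2+a^2/b^2>1$. The constant $1$ cannot be lowered.

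*Key words:* Sequential quadratic programming, bounded iterates, convex polynomials.

## 1. Introduction

This paper concerns the method of Burke and Han [4] for the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The method first finds the least violation of the linearized constraints in a ball of radius $\sigma$. It then minimizes a model of $f$ over the directions that do as well and lie in a larger ball of radius $\beta$.

In [4, Section 8] it is shown that a steep objective can drive Fletcher's penalty method to infinity under the single constraint $x=0$, while the robust method reaches the solution. The general theory of [4], however, guarantees a stationary cluster point only when the iterates are bounded. This suggests the following question.

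*For which constraints, and which radii, are the iterates bounded whatever the objective may be?*

To our knowledge this question has not been studied. Later analyses of related subproblems [3, 12, 13] also describe cluster points, and Facchinei, Kungurtsev, Lampariello and Scutari [7] retain unboundedness as an alternative in their convergence theorem. Solodov [16] analyzes an SQP method without assuming bounded iterates, which is a different matter from proving them bounded. The tendency of penalty methods to follow the objective away from the feasible set is known as greediness [5]. It is usually treated by changing the algorithm, for instance by imposing an upper bound on the violation [8]. Here the algorithm is left as it is, and only differentiability is assumed of $f$.

Our main result answers the question for one convex polynomial inequality. In the plane, every choice of radii is safe. In three variables, the polynomial

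$$3(x_1^6+x_2^8+x_3^{24})^3+x_1^{10}x_2^{10}x_3^2-1 \tag{1.2}$$

is convex and has bounded level sets, yet no choice of $\sigma<\beta$ is safe. This polynomial also fails to be $(L_0,L_1)$-smooth in the sense of Zhang, He, Sra and Jadbabaie [17]. We know of no earlier convex polynomial with that property.

Section 2 states the method and removes the objective from the question. Section 3 treats systems of convex constraints. The classification of polynomial constraints is proved in Section 4, and Section 5 determines the dimensions in which each case occurs. Section 6 derives a convergence theorem with no hypothesis on the iterates. Section 7 gives two polynomial programs on which the method diverges from an open set of starting points.

The following conventions hold throughout.

- Each $g_j$ is convex, the set $\{x:g(x)\le0\}$ is nonempty and bounded, and $n\ge2$.
- $|\cdot|$ is the Euclidean norm or the associated matrix norm, and $\|\cdot\|$ is an $l_p$-norm on $\mathbb R^m$, $1\le p\le\infty$.
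- $\phi(x):=\|g(x)_+\|$. This function is convex and has bounded level sets.
- $P_\alpha:=f+\alpha\phi$.
- Markov's inequality [1] states that $\max|u'|\le 2N^2l^{-1}\max|u|$ for a polynomial $u$ of degree at most $N$ on an interval of length $l$.

## 2. The method and the confinement property

Put $\ell_x(d):=\|(g(x)+g'(x)d)_+\|$. For each $x$, fix a minimizer $\bar d$ of $\ell_x$ over $|d|\le\sigma$, and set

$$r(x):=(g(x)+g'(x)\bar d)_+,\qquad \Delta(x):=\ell_x(\bar d)-\phi(x)\le 0,$$

$$D(x):=\{d:\ |d|\le\beta,\ g(x)+g'(x)d\le r(x)\}.$$

The function $\ell_x$ is convex, and

$$\ell_x(d)\le\phi(x+d)\ \text{ for all } d,\qquad \ell_x(d)\le\ell_x(\bar d)\ \text{ for } d\in D(x). \tag{2.1}$$

When $m=1$ we have $r(x)=(g(x)-\sigma|\nabla g(x)|)_+$. Hence

$$D(x)\supset\{d:\ |d|\le\beta,\ \nabla g(x)^{\mathrm T}d\le-\sigma|\nabla g(x)|\}, \tag{2.2}$$

with equality if $g(x)\ge\sigma|\nabla g(x)|$.

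We use the algorithm of [4, Section 4] with fixed radii and the line search of [4, Section 8]. Choose $x^0\in\mathbb R^n$, $\alpha_0>0$, $\mu,\gamma\in(0,1)$, and matrices $H_i$ from a compact set of symmetric positive definite matrices. Iteration $i$ is as follows.

1. Let $d^i$ minimize $\nabla f(x^i)^{\mathrm T}d+\frac12d^{\mathrm T}H_id$ over $D(x^i)$. Stop if $d^i=0$.
2. Put $\theta_i:=\nabla f(x^i)^{\mathrm T}d^i+(d^i)^{\mathrm T}H_id^i$. If $\theta_i+\alpha_i\Delta(x^i)\le0$, keep $\alpha_{i+1}:=\alpha_i$. Otherwise take $\alpha_{i+1}:=\max\{-\theta_i/\Delta(x^i),\,2\alpha_i\}$.
3. Put $x^{i+1}:=x^i+\lambda_id^i$, where $\lambda_i$ is the largest of $1,\gamma,\gamma^2,\dots$ for which
$$P_{\alpha_{i+1}}(x^{i+1})-P_{\alpha_{i+1}}(x^i)\le\mu\lambda_i\,[\nabla f(x^i)^{\mathrm T}d^i+\alpha_{i+1}\Delta(x^i)].$$

**Definition 2.1.** The radii $0<\sigma<\beta$ are *safe* for $g$ if the iterates are bounded for every $f\in C^1$ and every choice of $x^0,\alpha_0,\mu,\gamma$ and $\{H_i\}$.

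**Lemma 2.1.** (1) *Let $V:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. If $V(x+d)\le V(x)$ whenever $|x|$ is large and $d\in D(x)$, then the radii are safe.*

(2) *Suppose that some sequence satisfies $|x^i|\to\infty$ and $x^{i+1}-x^i\in D(x^i)$ for all $i$. Then, for any $\alpha_0,\mu,\gamma$, there is an $f\in C^\infty$ for which the iterates generated from $x^0$ with $H_i=I$ tend to infinity.*

**Proof.** (1) Let the hypothesis hold for $|x|\ge R$. Since $\lambda_i\le1$ and $V$ is convex,

$$V(x^{i+1})\le\max\Big\{V(x^i),\ \max_{|x|\le R+\beta}V(x)\Big\}.$$

(2) Each point occurs only finitely often in the sequence. After erasing loops, we may assume that the points are distinct. Put $d^i:=x^{i+1}-x^i$. Using bump functions with disjoint, locally finite supports, choose $f\in C^\infty$ such that

$$\nabla f(x^i)=-d^i,\qquad P_{\alpha_0}(x^{i+1})-P_{\alpha_0}(x^i)=-|d^i|^2+\alpha_0\Delta(x^i).$$

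Then $d^i\in D(x^i)$ is the unconstrained minimizer in step 1. Since $\theta_i=0$, step 2 leaves the penalty parameter unchanged, and step 3 accepts $\lambda_i=1$. □

The idea of fitting the objective to a prescribed trajectory is taken from [4, Section 8].

## 3. Systems of convex constraints

Since $\phi$ is convex with bounded level sets, its growth rate

$$a:=\liminf_{|x|\to\infty}\phi(x)/|x|$$

lies in $(0,\infty]$. We begin with an elementary condition on the size of the radii.

**Proposition 3.1.** *If $g'$ is Lipschitz with constant $L$ and $L\beta^2<2a\sigma$, then the radii are safe.*

**Proof.** By (2.1), $\ell_x(-x)\le\phi(0)$. For $|x|\ge\sigma$, convexity therefore gives

$$\Delta(x)\le\ell_x(-\sigma x/|x|)-\phi(x)\le-\sigma(\phi(x)-\phi(0))/|x|.$$

For $d\in D(x)$ we have $\phi(x+d)\le\phi(x)+\Delta(x)+L\beta^2/2$. Now apply Lemma 2.1(1) with $V=\phi$. □

Thus convex quadratic constraints always admit safe radii, and all radii are safe if one of these constraints is strictly convex. When $\phi$ is Lipschitz, there is a sharp condition involving only the ratio of the radii.

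**Theorem 3.1.** (1) *Let $\phi$ be Lipschitz with constant $b$. The radii are safe if*

$$\frac{\sigma^2}{\beta^2}+\frac{a^2}{b^2}>1. \tag{3.1}$$

(2) *Let $\sigma,\beta,a,b$ be positive numbers for which the left side of (3.1) is less than $1$. Then there is a single convex $C^\infty$ constraint, strictly feasible, with Lipschitz constant $b$ and growth rate $a$, for which these radii are not safe.*

**Proof.** (1) By (2.1), $\ell_x(d)\le\phi(x)+b|d|$. Hence every subgradient of $\ell_x$ has length at most $b$, and for large $|x|$,

$$\ell_x(\bar d)\ge\phi(x)-b\sigma>\phi(0)\ge\ell_x(-x).$$

Thus $\bar d$ is not an unconstrained minimizer of $\ell_x$. There is therefore a nonzero $s\in\partial\ell_x(\bar d)$ with $\bar d=-\sigma s/|s|$. The subgradient inequality, applied at $d\in D(x)$ and at $-x$, gives

$$s^{\mathrm T}d\le-\sigma|s|,\qquad s^{\mathrm T}x\ge\phi(x)-\phi(0)-b\sigma.$$

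It follows that $|d|\ge\sigma$, and that the angle between $x$ and $-d$ is at most

$$\arccos(\sigma/\beta)+\arccos(a/b)+o(1).$$

By (3.1), the first two terms sum to less than $\pi/2$. So there is a $c>0$ with $x^{\mathrm T}d\le-c|x|$ for large $|x|$. Then $|x+d|\le|x|$ for large $|x|$, and Lemma 2.1(1) applies.

(2) Put $c:=(b^2-a^2)^{1/2}$. The hypothesis allows us to choose $w$ with $\sigma b/c<2w<\beta$. Convolve the function

$$\max\{a|x|,\ ax_1+c|x_2|\}$$

with a smooth probability density supported in the ball of radius $w/2$. Subtract a constant so that the resulting function $g$ has $g(0)<0$. Then $g$ is convex and $b$-Lipschitz, and its growth rate is $a$.

For large $t$ we have $\nabla g(t,\pm w,0,\dots,0)=(a,\pm c,0,\dots,0)$. Choose $\varepsilon>0$ so that $a\varepsilon-2cw\le-\sigma b$ and $\varepsilon^2+4w^2\le\beta^2$. By (2.2), the points $(t+i\varepsilon,(-1)^iw,0,\dots,0)$ satisfy the hypothesis of Lemma 2.1(2). □

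**Remark.** The angle $\arccos(a/b)$ is of the kind used as a condition number for subgradient methods by Goffin [9].

## 4. A polynomial constraint

In this section and the next, $m=1$ and $g$ is a convex polynomial. Where $\nabla g(x)\ne0$, the largest principal curvature of the level surface through $x$ is

$$\kappa(x):=\max\left\{\frac{v^{\mathrm T}\nabla^2g(x)v}{|\nabla g(x)|}:\ |v|=1,\ \nabla g(x)^{\mathrm T}v=0\right\}.$$

Put $\kappa:=\limsup_{|x|\to\infty}\kappa(x)$.

**Theorem 4.1.** *Let $g$ be a convex polynomial with $\{g\le0\}$ nonempty and bounded.*

(1) *The radii are safe if $\kappa\beta^2<2\sigma$. In particular, all radii are safe if $\kappa=0$.*

(2) *Let $0<\kappa<\infty$ and $0<\varepsilon<1$. There are $\beta_0,\beta_1>0$ such that the radii are not safe in either of the following cases:*

- *$\beta\le\beta_0$ and $2\sigma\le(1-\varepsilon)\kappa\beta^2$;*
- *$\beta\ge\beta_1$ and $\sigma\le(1-\varepsilon)\beta$.*

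(3) *If $\kappa=\infty$, no radii are safe.*

We need three lemmas. The first collects elementary properties of convex polynomials.

**Lemma 4.1.** (1) *Let $p\ge0$ be a convex polynomial with $p(0)=0$. Its zero set $Z$ is a subspace, and $p$ is invariant under translation by $Z$. As $|x|\to\infty$ in $Z^\perp$, both $p(x)/|x|$ and $|\nabla p(x)|$ tend to infinity.*

(2) *As $|x|\to\infty$, we have $|\nabla g(x)|\to\infty$ and $|\nabla g(x)|/g(x)\to0$.*

**Proof.** (1) The set $Z$ is convex, and a polynomial that vanishes on a segment vanishes on the whole line. Hence $Z$ is a subspace. A finite convex function that is constant on a line is constant on every parallel line [14, Section 8], which gives the invariance.

For a unit vector $u\in Z^\perp$, the polynomial $t\mapsto p(tu)$ has degree at least two. So $p(tu)/t$ increases to infinity, uniformly in $u$ by compactness. Finally, $|\nabla p(x)|\ge p(x)/|x|$ by convexity.

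(2) Translate a minimizer of $g$ to the origin and put $p:=g-g(0)$. Then $Z=\{0\}$, and the first assertion follows from (1).

Let $N$ be the degree of $p$. If $p(v)\le p(x)$, then $0\le p\le p(x)$ on the segment from $x$ to $v$. Markov's inequality gives $|\nabla p(x)^{\mathrm T}(v-x)|\le2N^2p(x)$. Comparing with the case $v=0$, we obtain

$$|\nabla p(x)^{\mathrm T}v|\le4N^2p(x).$$

As $|x|\to\infty$, the admissible points $v$ fill arbitrarily large balls about the origin. This proves the second assertion. □

Call $w_+,w_-$ a *$(\sigma,\beta)$-pair* for a polynomial $q$ if, for both choices of sign,

$$|w_+-w_-|<\beta,\qquad \nabla q(w_\pm)^{\mathrm T}(w_\mp-w_\pm)<-\sigma|\nabla q(w_\pm)|. \tag{4.1}$$

We look for such pairs in limits of normalized translates of $g$. These limits are a variant of Hörmander's localizations at infinity [10, Section 10.2].

**Lemma 4.2.** *Let $\xi(t)$ be a continuous curve with $|\xi(t)|\to\infty$ as $t\to\infty$. Suppose that positive multiples of $g(\xi(t)+\cdot)-g(\xi(t))$ converge coefficientwise to a polynomial $q$ that has a $(\sigma,\beta)$-pair. Then the radii are not safe for $g$.*

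**Proof.** The inequalities (4.1) are strict and are unaffected by positive scaling of $q$. By (2.2), there are therefore $t_0$ and $\eta>0$ such that

$$w_\mp-w_\pm+e\in D(\xi(t)+w_\pm)\quad\text{whenever } t\ge t_0 \text{ and } |e|\le\eta.$$

Choose $t_0<t_1<\cdots$ tending to infinity with $|\xi(t_{i+1})-\xi(t_i)|\le\eta$. Apply Lemma 2.1(2) to the points $\xi(t_i)+w_\pm$, with the signs alternating. □

The pairs come from the classical fact that a diameter of a convex body is normal to it at both ends (see [11]).

**Lemma 4.3.** *Let $q$ be a convex polynomial that is not affine, with $q(0)=0$.*

(1) *If $\nabla q(0)=0$, then $q$ has a $(\sigma,\beta)$-pair whenever $0<\sigma<\beta$.*

(2) *For each $\varepsilon\in(0,1)$, $q$ has a $(\sigma,\beta)$-pair whenever $\beta$ is sufficiently large and $\sigma\le(1-\varepsilon)\beta$.*

**Proof.** Apply Lemma 4.1 to $p(x):=q(x)-\nabla q(0)^{\mathrm T}x$. Since $q$ is not affine, $Z^\perp\ne\{0\}$. The sets $C_t:=\{x\in Z^\perp:p(x)\le t\}$ are compact, and $C_t\subset C_s\subset(s/t)C_t$ for $0<t\le s$. Their diameter is thus continuous in $t$. It tends to $0$ as $t\downarrow0$ and to infinity as $t\to\infty$.

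Given $l>0$, choose $C_t$ of diameter $l$ and points $w_\pm\in C_t$ at distance $l$. Then $w_\pm-w_\mp$ is an outward normal to $C_t$ at $w_\pm$. Hence $p(w_\pm)=t$, and the nonzero vector $\nabla p(w_\pm)\in Z^\perp$ is a positive multiple of this normal. That is,

$$\nabla p(w_\pm)^{\mathrm T}(w_\mp-w_\pm)=-l\,|\nabla p(w_\pm)|.$$

In case (1), $p=q$ and any $l\in(\sigma,\beta)$ will do. In case (2), take $l=(1-\varepsilon/2)\beta$. As $\beta\to\infty$ we have $t\to\infty$, and so $|\nabla p(w_\pm)|\to\infty$. The angle between $\nabla p(w_\pm)$ and $\nabla q(w_\pm)=\nabla p(w_\pm)+\nabla q(0)$ then tends to zero, which gives (4.1). □

**Proof of Theorem 4.1.** (1) We use Blaschke's rolling theorem [2]: if a convex body has a $C^2$ boundary with all principal curvatures at most $1/R$, then it contains every ball of radius $R$ that is internally tangent to its boundary.

Put $R:=\beta^2/(2\sigma)$, so that $\kappa<1/R$. For large $|x|$, the rolling theorem applies to the body $\{y:g(y)\le g(x)\}$. This body therefore contains the ball of radius $R$ about $x-R\nu$, where $\nu:=\nabla g(x)/|\nabla g(x)|$.

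By Lemma 4.1(2), equality holds in (2.2) for large $|x|$. So every $d\in D(x)$ satisfies

$$|d+R\nu|^2\le\beta^2-2R\sigma+R^2=R^2.$$

Hence $g(x+d)\le g(x)$, and Lemma 2.1(1) applies.

For the other two parts we use the following construction. Let $E_t\subset\{x:|x|\ge t\}$ be a semialgebraic family of sets, nonempty for large $t$. There is a semialgebraic selection $\xi(t)\in E_t$. A semialgebraic function of $t$ is continuous for large $t$, and it has a limit at infinity if it is bounded [6, Chapters 3 and 6]. Divide $g(\xi(t)+\cdot)-g(\xi(t))$ by the Euclidean norm of its coefficient vector. The quotient then converges to a nonzero convex polynomial $q$ with $q(0)=0$.

(3) Since $\kappa(x)\le|\nabla^2g(x)|/|\nabla g(x)|$, we may take

$$E_t:=\{x:\ |x|\ge t,\ |\nabla^2g(x)|\ge t|\nabla g(x)|\}. \tag{4.2}$$

The normalized Hessians at the origin are bounded, so $\nabla q(0)=0$. As $q\neq 0$, it is not affine. Lemmas 4.3(1) and 4.2 give the result.

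(2) Take $E_t:=\{x:|x|\ge t,\ \kappa(x)\ge(1-\varepsilon/2)\kappa\}$. If $\nabla q(0)=0$, the argument for (3) applies. Otherwise, passing to the limit gives a unit vector $v\perp\nabla q(0)$ with

$$\kappa':=\frac{v^{\mathrm T}\nabla^2q(0)v}{|\nabla q(0)|}\ge(1-\varepsilon/2)\kappa.$$

In particular $q$ is not affine, and Lemmas 4.3(2) and 4.2 settle the case of large $\beta$.

For small $\beta$, put $l:=(1-\varepsilon/8)\beta$ and $w_\pm:=\pm lv/2$. Taylor's formula gives

$$\frac{\nabla q(w_\pm)^{\mathrm T}(w_\mp-w_\pm)}{|\nabla q(w_\pm)|}=-\tfrac12\kappa'l^2+O(l^3)\le-\tfrac12(1-\tfrac34\varepsilon)\kappa\beta^2+O(\beta^3).$$

Thus $w_\pm$ is a $(\sigma,\beta)$-pair when $\beta$ is small and $2\sigma\le(1-\varepsilon)\kappa\beta^2$. Lemma 4.2 completes the proof. □

**Corollary 4.1.** *For $g$ as in Theorem 4.1, all radii are safe if and only if $\kappa=0$. Moreover, the following are equivalent:*

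(a) *some radii are safe;*

(b) *$\kappa<\infty$;*

(c) *there are constants $L_0,L_1$ with $|\nabla^2g|\le L_0+L_1|\nabla g|$ on $\mathbb R^n$.*

**Proof.** Theorem 4.1 gives the first assertion and the equivalence of (a) and (b). Since $|\nabla g|\to\infty$, (c) implies (b). If (c) fails, the sets (4.2) are nonempty, and the proof of Theorem 4.1(3) shows that (a) fails. □

Condition (c) is the $(L_0,L_1)$-smoothness of [17].

## 5. The curvature of convex polynomials at infinity

Differentiation lowers the degree of a polynomial, so one might expect $\kappa$ always to vanish. We first give three cases in which it does. The weights in the proof are the analogue at infinity of those in Schulz's local normal form for convex functions [15].

**Theorem 5.1.** *Let $g$ be a convex polynomial with bounded level sets. Then $|\nabla^2g(x)|=o(|\nabla g(x)|)$ as $|x|\to\infty$, and hence $\kappa=0$, in each of the following cases:*

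(a) *the leading form of $g$ is positive definite;*

(b) *the degree of $g$ is at most six;*

(c) *$n=2$.*

**Proof.** The conclusion is invariant under invertible affine changes of variable and the addition of constants. We may thus assume that $g\ge g(0)=0$.

For $v\ne0$, let $\deg v$ be the degree of $t\mapsto g(tv)$. It is even and positive. By convexity, each set $\{0\}\cup\{v:\deg v\le k\}$ is a subspace. Take coordinates in a basis adapted to this chain of subspaces, and let $m_1\le\dots\le m_n$ be the degrees of the basis vectors. Give $x_j$ the weight $1/m_j$, and put

$$\delta_tx:=(t^{1/m_j}x_j)_{j=1}^n,\qquad \omega(x):=\sum_jx_j^{m_j}.$$

By Jensen's inequality, $t^{-1}g(\delta_tx)$ remains bounded as $t\to\infty$ for each $x$. So every monomial of $g$ has weight at most one, and $t^{-1}g(\delta_t\cdot)$ converges to the part $G$ of weight one.

The polynomial $G$ is convex and nonnegative. Its zero set is a subspace invariant under every $\delta_t$. That subspace is therefore spanned by vectors whose nonzero coordinates all have the same degree $k$. But such a vector $v\neq 0$ has $\deg v=k$, and so $G(v)>0$. Hence $G$ vanishes only at the origin, and $G\ge c\omega$ for some $c>0$.

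Now $\sum_j(x_j/m_j)\partial_jg=G+o(\omega)$, and $|x_j|\le\omega^{1/m_1}$ when $\omega\ge1$. For large $|x|$ we conclude that

$$|\nabla g|\ge c'\omega^{1-1/m_1},\qquad \partial_j^2g=O(\omega^{1-2/m_j}), \tag{5.1}$$

with $c'>0$. Since the Hessian is positive semidefinite, it suffices to estimate its diagonal.

(a) The estimates (5.1) give the conclusion whenever $m_n<2m_1$. Here $m_n=m_1$.

(b) If $m_1\ge4$ or $m_n=2$, then again $m_n<2m_1$. Otherwise write $x=(w,u)$, where $w$ comprises the variables of degree two. The bound on the weights gives

$$g=Q(w)+w^{\mathrm T}B(u)+C(u),$$

with $Q$ a positive definite quadratic form. Convexity in $u$ for every $w$ forces $B$ to be affine.

Completing the square is therefore an affine change of variable. It brings $g$ to the form $Q(w)+\tilde g(u)$, where $\tilde g$ is convex, has bounded level sets, and has degree at most six. By induction on the number of variables, for each $\varepsilon>0$ there is a $C_\varepsilon$ with $|\nabla^2\tilde g|\le C_\varepsilon+\varepsilon|\nabla\tilde g|$. The conclusion follows because $|\nabla g|\to\infty$.

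(c) By (5.1), $\partial_1^2g=o(|\nabla g|)$. Every monomial of $g$ that contains $x_2$ has degree at most $m_1-1$ in $x_1$. Since $\partial_2^2g\ge0$ and $m_1-1$ is odd, the degree of $\partial_2^2g$ in $x_1$ is in fact at most $m_1-2$. Hence, on any fixed strip $|x_2|\le T$,

$$\partial_2^2g=O(1+|x_1|^{m_1-2})=o(|\nabla g|).$$

Outside the strip, apply Markov's inequality to the monotone polynomial $\partial_2g(x_1,\cdot)$ on the interval between $0$ and $x_2$. By (5.1), we have $\partial_2g(x_1,0)=O(1+|x_1|^{m_1-1})=O(|\nabla g(x)|)$. For large $|x|$ this gives

$$\partial_2^2g(x)\le\frac{2m_2^2}{T}\max\{|\partial_2g(x_1,0)|,\ |\partial_2g(x)|\}\le\frac CT|\nabla g(x)|,$$

with $C$ independent of $T$. Since $T$ is arbitrary, the proof is complete. □

The proof of (c) rests on parity. The coefficient of $x_2^2$ falls two degrees short of $g$, whereas the gradient falls only one degree short. When two variables grow at different rates, a monomial with even exponents can fall short by less. This observation leads to the next result.

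**Theorem 5.2.** *The polynomials*

$$g_A(x):=3(x_1^4+x_2^6+x_3^{12})^3+x_1^6x_2^8x_3^2-1,$$

$$g_B(x):=3(x_1^6+x_2^8+x_3^{24})^3+x_1^{10}x_2^{10}x_3^2-1$$

*are convex and have bounded level sets. The first has $0<\kappa<\infty$, and the second has $\kappa=\infty$.*

**Proof.** Write either polynomial as $3W^3+M-1$, where

$$W=x_1^{p_1}+x_2^{p_2}+x_3^{p_3},\qquad M=x_1^{e_1}x_2^{e_2}x_3^2.$$

The level sets are bounded because $M\ge0$. In both cases $e_1\ge p_1$, $e_2\ge p_2$, and $e_1/p_1+e_2/p_2+2/p_3=3$. Since $|x_j|\le W^{1/p_j}$, it follows that

$$M\le W^2x_j^{p_j}\qquad(j=1,2). \tag{5.2}$$

By continuity, it is enough to check convexity at points with no zero coordinate. Write a direction as $v=(x_1u_1,x_2u_2,x_3u_3)$, and put $s:=e_1u_1+e_2u_2$. Then

$$v^{\mathrm T}\nabla^2M\,v=M\,[(s+2u_3)^2-2u_3^2-e_1u_1^2-e_2u_2^2].$$

We have $(s+2u_3)^2-2u_3^2=2(s+u_3)^2-s^2$ and $s^2\le2e_1^2u_1^2+2e_2^2u_2^2$. Hence

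$$v^{\mathrm T}\nabla^2M\,v\ge-M\sum_{j=1}^2(2e_j^2+e_j)u_j^2.$$

On the other hand, (5.2) gives

$$v^{\mathrm T}\nabla^2(3W^3)v\ge9W^2\,v^{\mathrm T}\nabla^2W\,v\ge M\sum_{j=1}^29p_j(p_j-1)u_j^2.$$

Convexity thus follows from $9p_j(p_j-1)\ge2e_j^2+e_j$. For $g_A$ these inequalities read $108\ge78$ and $270\ge136$. For $g_B$ they read $270\ge210$ and $504\ge210$.

On the plane $x_3=0$, the third coordinate direction is tangent to the level surfaces. Direct computation gives

$$\nabla g_A=(144t^{33},216t^{34},0),\quad \partial_3^2g_A=2t^{34}\qquad\text{at }(t^3,t^2,0),$$

$$\nabla g_B=(216t^{68},288t^{69},0),\quad \partial_3^2g_B=2t^{70}\qquad\text{at }(t^4,t^3,0).$$

So $\kappa\ge1/108$ for $g_A$, and $\kappa=\infty$ for $g_B$.

It remains to bound $\kappa$ for $g_A$. All terms of $\partial_jg_A$ have the sign of $x_j$, so

$$|\nabla g_A|\ge cW^2(|x_1|^3+|x_2|^5+|x_3|^{11})$$

for some $c>0$. The diagonal second derivatives of $W^3$ are $O(W^2(x_1^2+x_2^4+x_3^{10}))$. By (5.2), so are $\partial_1^2M$ and $\partial_2^2M$. Finally, $\partial_3^2M=2x_1^6x_2^8\le2W^2|x_2|^5$. Hence $|\nabla^2g_A|=O(|\nabla g_A|)$ at infinity. □

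**Remarks.** (1) Adding $x_4^2+\dots+x_n^2$ to $g_A$ and $g_B$ shows that all three cases of Theorem 4.1 occur in every dimension $n\ge3$.

(2) The least degree for which $\kappa>0$ is possible lies between $8$ and $36$. We have not determined it. Nor have we determined the whole boundary of the set of safe radii when $0<\kappa<\infty$, or an analogue of Corollary 4.1 for several constraints.

## 6. Convergence

**Theorem 6.1.** *Suppose that $g(\hat x)<0$ for some $\hat x$ and that the radii are safe. Let $f\in C^1$ and $x^0$ be arbitrary. Then either the method stops at a Kuhn–Tucker point of (1.1), or it generates a bounded sequence whose cluster points are all Kuhn–Tucker points. In the latter case $\alpha_i$ is eventually constant.*

**Proof.** By convexity and strict feasibility, the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every feasible point. Also, every stationary point of the convex function $\phi$ is feasible. The case of finite termination now follows from [4, Lemma 2.2].

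For a bounded infinite sequence, [4, Corollaries 6.1 and 6.2] give the following alternatives.

- If $\alpha_i\to\infty$, some cluster point is an infeasible stationary point of $\phi$ or a feasible point at which the MFCQ fails.
- Otherwise $\alpha_i$ is eventually constant, and every cluster point is stationary for $\phi$. Every feasible cluster point satisfying the MFCQ is then a Kuhn–Tucker point.

The first alternative is impossible here, and the second gives the assertion. □

**Corollary 6.1.** *Let $g$ be a convex polynomial in two variables, or one of degree at most six. Suppose that $\{g<0\}$ is nonempty and bounded. Then the conclusion of Theorem 6.1 holds for all $0<\sigma<\beta$.*

**Proof.** Combine Theorems 5.1, 4.1(1) and 6.1. □

## 7. Two examples

The objective in Lemma 2.1(2) is fitted to one trajectory. In the following examples the objective is a polynomial, $H_i=I$, and divergence occurs from an open set of starting points.

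**Example 7.1.** Consider the convex program

$$\min\ -5x_1\quad\text{subject to}\quad 4x_1+x_2^2\le0,\quad -1-x_1\le0.$$

Its feasible set is compact and has a strictly feasible point, and its solution is the origin. Take $\sigma=1$, $\beta=4$, $\alpha_0=11/10$ and $\mu=1/20$.

Let $x_1\ge2$, let $|x_2|$ be near $3/2$, and put $G:=(16+4x_2^2)^{1/2}$. Then $r(x)=(g_1(x)-G,0)$ and $\Delta(x)=-G$. Only the first constraint of the subproblem is active, and

$$d=(5,0)-u\,(4,2x_2),\qquad u=(G+20)/G^2.$$

At $x_2=\pm3/2$ we have $G=5$, $u=1$ and $d=(1,\mp3)$. The test in step 2 reads $5-5.5<0$. The test in step 3, for the unit step, reads $-0.6<-0.525$. Both inequalities are strict, and neither involves $x_1$.

The map $x_2\mapsto(1-2u)x_2$ exchanges $3/2$ and $-3/2$, and its derivative at both points is $37/125$. This cycle is therefore attracting. Consequently, if $x_1^0\ge2$ and $|x_2^0|$ is close enough to $3/2$, the penalty parameter never changes and $x_1^i\to\infty$. Every $d^i$ is a descent direction for $\phi$, and yet $\phi(x^i)\to\infty$.

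By Proposition 3.1, smaller radii remove this failure. By Theorem 4.1(3), no such remedy exists for the constraint (1.2).

**Example 7.2.** Take $g=g_B$. Let $0<\sigma<\beta$ and $\alpha_0>0$ be arbitrary, and let $0<\mu<1-\sigma^2/\beta^2$. Choose $\zeta$ with $\sigma<2\zeta<\beta$ such that $\tau:=(\beta^2-4\zeta^2)^{1/2}$ satisfies $\mu<\tau^2/\beta^2$. Put $k:=2/\tau$ and

$$f:=-S^{10},\qquad S(x):=x_1^2+\tfrac34x_2^2-kx_1x_3^2.$$

We work in the open set

$$\Omega:=\{x:\ x_1>X,\ \ \tfrac12<x_2x_1^{-3/4}<2,\ \ \big||x_3|-\zeta\big|<\delta\},$$

where $\delta$ is first chosen small and $X$ is then chosen large. The terms $o(1)$ below tend to zero uniformly on $\Omega$ as $X\to\infty$.

*The direction.* On $\Omega$, the quantities $g$, $|\partial_3g|$ and $|\nabla f|$ have exact orders $x_1^{18}$, $x_1^{35/2}$ and $x_1^{19}$. The derivatives $\partial_1g$ and $\partial_2g$ are $O(x_1^{69/4})$. Thus

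$$\nabla g/|\nabla g|=(0,0,\operatorname{sign}x_3)+o(1).$$

The minimizer of the quadratic model over the whole ball $|d|\le\beta$ is

$$d=\beta\frac{\nabla S}{|\nabla S|},\qquad \nabla S=2x_1\Big(1-\frac{kx_3^2}{2x_1},\ \frac{3x_2}{4x_1},\ -kx_3\Big). \tag{7.1}$$

Hence $d=(\tau,0,-2\zeta\operatorname{sign}x_3)+O(\delta)+o(1)$. Since $2\zeta>\sigma$, this vector lies in $D(x)$ by (2.2), and so it solves the subproblem. Step 2 leaves $\alpha_0$ unchanged, because $\nabla f^{\mathrm T}d=-\beta|\nabla f|\le-\beta^2$.

*The step length.* The penalty terms in step 3 are $O(x_1^{35/2})$, which is negligible beside $|\nabla f|$. For the unit step, the ratio of actual to predicted change in $P_{\alpha_0}$ is therefore

$$\frac{S(x+d)-S(x)}{\nabla S(x)^{\mathrm T}d}+o(1)=\frac{\tau^2}{\beta^2}+O(\delta)+o(1)>\mu.$$

So the unit step is accepted.

*Invariance.* Each step increases $x_1$ by at least $\tau/2$. The new third coordinate is $T(x_3)+o(1)$, where

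$$T(z):=z-\beta kz(1+k^2z^2)^{-1/2}.$$

Here $T(\pm\zeta)=\mp\zeta$ and $T'(\pm\zeta)=1-2\tau^2/\beta^2\in(-1,1)$. Hence the condition on $x_3$ in $\Omega$ is preserved.

Finally, (7.1) gives $d_2/x_2=\frac34d_1/x_1+O(x_1^{-2})$. Thus $\log(x_2x_1^{-3/4})$ changes by $O(x_1^{-2})$ in each step, and by $O(1/X)$ in total. Every run that starts in $\Omega$ with $|\log(x_2x_1^{-3/4})|<1/2$ therefore remains in $\Omega$ and tends to infinity.
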